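# Sharp bandwidth thresholds for recovering independent features from high-dimensional similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-Based Representation Factorization (SRF) converts neural or model responses into a kernel matrix and interprets its non-negative factors as the dimensions of the representation. Whether these factors are the features that generated the responses has remained open. Here we answer this question for $d$ independent, identically distributed features with finite fourth moment, mixed by an unknown rotation. We consider near-global minimizers on a fully observed matrix of $n$ stimuli, with $d\to\infty$, $n/d\to\infty$, and a fitted rank that is a fixed fraction, at most one, of $d$. SRF then acts as independent component analysis with an explicit contrast function that depends on the bandwidth. For two-sided sparse features (Gaussian scale mixtures), we obtain the complete phase diagram. With the Gaussian kernel at rank $d$, Laplace features are recovered if and only if the bandwidth is at most $1/\sqrt{12}\approx0.289$ times the median distance. From $1/(2\sqrt{\pi-1})\approx0.342$ upward, which includes the default of $0.4$, all such features are mixed completely. At the same rank, gamma features are recovered at every fixed bandwidth. When recovery occurs at rank $d$, a noisy hypothesis about one feature can be confirmed at signal energy of order $\log d$, whereas thresholded quadratic statistics require order $\sqrt d$.

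## 1 Introduction

Explanations of perception and cognition often take the form of a list of dimensions. Representational similarity analysis (RSA; Kriegeskorte et al., 2008) compares systems without producing such a list. Mahner et al. (2026a) proposed SRF to supply it, by approximating a similarity matrix $S$ with $WW^\top$, $W\ge0$, and reading the columns of $W$ as dimensions. For signed measurements, they build $S$ with a Gaussian kernel whose bandwidth is $0.4$ times the median distance. This value was selected for stability and fit (Mahner et al., 2026b).

Existing theory does not say what this procedure finds. Recovery theorems for symmetric non-negative factorization start from a matrix that is an exact product of the desired factors (Huang et al., 2014; Chen et al., 2022). Non-negative source separation also arranges for an exact solution to exist, by whitening non-negative sources while retaining their mean (Plumbley, 2002; Pehlevan et al., 2017). A distance kernel discards the mean and substitutes a baseline of its own, and the features need not be non-negative. Exact solutions are known for a single noisy component (Montanari and Richard, 2016) and for symmetric manifolds (Sengupta et al., 2018). We know of none that decides whether the factors of a kernel matrix recover many latent features.

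This matters because the dimensions are the scientific claim. If the kernel can decide whether a factor is one feature or a blend of many, then sparse loadings and a good fit cannot establish that claim.

Here we characterize the optimal fits in a high-dimensional model. The matrix problem reduces to a problem about one real random variable. This gives a recovery criterion for general feature distributions and explicit bandwidth ranges for three families. The proof starts from the high-dimensional linearization of kernel matrices (El Karoui, 2010). Its main step is a lower bound on the non-convex objective that separates over columns and is asymptotically attained.

## 2 Results

Stimulus $i\le n$ has features $x_i\in\mathbb R^d$. The matrix $X$, with rows $x_i$ and columns $X_a$, has independent entries distributed as a fixed variable $\chi$, where
$$\mathbb E\chi=0,\qquad \mathbb E\chi^2=1,\qquad \mathbb E\chi^4<\infty .$$
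The measured responses are any isometric image of the $x_i$. The features have equal variance, so their covariance singles out no axes. We observe
$$S_{ij}=F\!\left(\frac{|x_i-x_j|^2}{\mathrm{med}^2}\right)+N_{ij}.$$
Here $\mathrm{med}$ is the median pairwise distance. The fixed function $F$ is bounded and differentiable at $1$, with $F(1)>0>F'(1)$. The noise $N$ is symmetric, with $\|N\|_{\rm op}=o(n/d)$.

Throughout, $d\to\infty$, $n/d\to\infty$, and the fitted rank satisfies $r/d\to\gamma\in(0,1]$. Limits are in probability. A *fit* is any $W\in\mathbb R_{\ge0}^{n\times r}$ for which $\|S-WW^\top\|_F^2$ is within $o(n^2/d)$ of its minimum. For scale, the total sum of squares of the noiseless $S$ about its mean has order $n^2/d$.

The kernel and the rank enter mainly through the number
$$\beta=-\gamma\,F'(1)/F(1).$$
For the Gaussian kernel with bandwidth $\alpha\cdot\mathrm{med}$, this is $\beta=\gamma/(2\alpha^2)$.

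For a variable $y$ with mean zero and variance one, put
$$M_y(s)=\mathbb E(y-s)_+,\qquad \Psi_y(s)=\mathbb E(y-s)_+^2,\qquad \Lambda_y(s)=\mathbb E\,y(y-s)_+,$$
$$b_y(s)=\frac{\Psi_y(s)/M_y(s)^2-1}{\Lambda_y(s)} .$$
The function $b_y$ increases continuously from $0$ to $\infty$ (Lemma 3). Let $\tau$ be the solution of $b_\chi(\tau)=\beta$.

To describe a fitted column $W_j$, regress it on the features with an intercept. Let $q_j$ be the coefficient vector scaled to unit length, or any unit vector if the coefficients vanish. The *selectivity* of the column is $s_j=\max_a q_{ja}$, or $\max_a|q_{ja}|$ when $\chi$ is symmetric. Write $\bar s$ for the mean selectivity. Each of the following terms refers to every sequence of fits.

- SRF **recovers** the features if $\bar s\to1$ and all but $o(r)$ columns can be matched to distinct features so that $W_j$ has correlation $1-o(1)$ with $(\pm X_{a(j)}-\tau)_+$. The minus sign is allowed only for symmetric $\chi$.
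- SRF **fails** if $\bar s\le1-c$ with probability tending to one, for some $c>0$.
- For symmetric $\chi$, SRF **mixes completely** if $\bar s\to0$.

### 2.1 A scalar contrast decides whether features are recovered

Limits of unit-length combinations of features have the form
$$y=\sum_{a\ge1}q_a\chi_a+q_0G,\qquad \sum_{a\ge0}q_a^2=1,\qquad |q_1|\ge|q_2|\ge\cdots,$$
where the $\chi_a$ are independent copies of $\chi$ and $G$ is an independent standard Gaussian. We call $y$ a *mixture*. It is *pure* if $q_1=1$, or if $q_1=-1$ and $\chi$ is symmetric. For $\nu>-1$, define
$$\|v\|_\nu^2=\mathbb Ev^2+\nu(\mathbb Ev)^2,\qquad J_\nu(y)=\sup_{v\ge0,\ v\ne0}\frac{(\mathbb E\,yv)_+^2}{\|v\|_\nu^2}.$$
Let $\beta_0=(\operatorname{ess\,inf}\chi)^{-2}$, which is zero if $\chi$ is unbounded below.

**Theorem 1 (Recovery criterion).** *Suppose $\beta>\beta_0$, and set $\nu=\tau/M_\chi(\tau)$.*

1. *If $J_\nu(y)<J_\nu(\chi)$ for every mixture that is not pure, SRF recovers the features.*
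2. *If $J_\nu(y)>J_\nu(\chi)$ for some mixture and $\gamma<1$, SRF fails. This also holds for $\gamma=1$ if $\chi$ is symmetric and $y=G$.*

For $\gamma<1$ and $\beta>\beta_0$, the criterion is thus necessary and sufficient apart from ties, for every feature distribution in the model. It identifies $J_\nu$ as a contrast in the sense of independent component analysis (Comon, 1994). Changing the bandwidth changes this contrast and can reverse its preference.

### 2.2 Two-sided sparse features undergo two sharp transitions

A *Gaussian scale mixture* is $\chi=\sigma G$, with $\sigma\ge0$ non-constant and independent of $G$. Examples include the Laplace and Bernoulli–Gaussian distributions used in sparse coding. For a unit vector $q$, define
$$B(q)=\frac4{(\mathbb E|q\cdot x_1|)^2}-2,\qquad \beta_{\rm mix}=2\pi-2,\qquad \beta_{\rm rec}=\frac4{(\mathbb E|\chi|)^2}-2 .$$

**Theorem 2 (Phase diagram).** *Let $\chi$ be a Gaussian scale mixture. Then $\beta_{\rm mix}<\beta_{\rm rec}$, and the following hold.*

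1. *If $\beta\ge\beta_{\rm rec}$, SRF recovers the features.*
2. *If $\beta_{\rm mix}<\beta<\beta_{\rm rec}$, then $r^{-1}\sum_j1/B(q_j)\to1/\beta$. In particular, $\bar s$ stays bounded away from both $0$ and $1$.*
3. *If $\beta\le\beta_{\rm mix}$, SRF mixes completely. For all but $o(r)$ columns, the loadings scaled to mean one converge in distribution to $(G-\tau_G)_+/M_G(\tau_G)$, where $b_G(\tau_G)=\beta$.*

The mixing threshold does not depend on how sparse the features are. For Laplace features, $\beta_{\rm rec}=6$.

The default $\alpha=0.4$ gives $\beta=3.125\gamma<2\pi-2$, so it lies in the mixed phase for every $\gamma\le1$. At $\gamma=1$ it gives $\tau_G\approx-0.15$, and the limiting loadings are about 44% zeros. A typical dimension therefore looks sparse while being asymptotically uncorrelated with every true feature.

Lowering the rank has the same effect as widening the kernel. For example, $\alpha=1/4$ recovers Laplace features at rank $d$ and mixes them completely at rank $d/2$.

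### 2.3 One-sided and binary features have different recovery ranges

Call $\chi$ *one-sided* if it is the standardization of a non-negative infinitely divisible variable whose Lévy measure has unbounded support. This includes all gamma distributions. It also includes compound Poisson loadings with exponential jumps, which can be zero with any probability in $(0,1)$.

**Theorem 3.**

1. *If $\chi$ is one-sided, SRF recovers the features whenever $\beta>\beta_0$. If $\gamma=1$, it recovers them for every $\beta>0$.*
2. *If $\chi=\pm1$ with equal probability, SRF recovers the features for $1<\beta<2$ and fails for $\beta>2$.*

For the Gaussian kernel at rank $d$, the results are as follows.

| Features | Recovered for | At $\alpha=0.4$ |
|---|---|---|
| One-sided | every $\alpha>0$ | recovered |
| Gaussian scale mixture | exactly $\alpha\le(2\beta_{\rm rec})^{-1/2}$ | mixed completely |
| Laplace | exactly $\alpha\le1/\sqrt{12}$ | mixed completely |
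| Balanced binary | $1/2<\alpha<1/\sqrt2$, and no $\alpha<1/2$ | fails |

No single choice of kernel and rank in the model recovers both balanced binary features and Gaussian scale mixtures.

### 2.4 Recovered dimensions give more powerful tests

Mahner et al. (2026a) found in simulations that SRF has more power than RSA. We prove such a separation for hypotheses that describe a feature imperfectly. Let
$$h=\mu X_a/\sqrt n+Z,$$
where $a$ is uniform on $\{1,\dots,d\}$ and $Z\sim\mathcal N(0,I_n)$. Both are independent of each other and of $(X,S,W)$. The null hypothesis is $\mu=0$. Let $u_j$ be $W_j$ centered and scaled to unit Euclidean length, or zero if $W_j$ is constant. Put $\rho=\operatorname{corr}(\chi,(\chi-\tau)_+)>0$.

**Corollary 4.** *Suppose $\gamma=1$ and SRF recovers the features.*

1. *The test that rejects when $\max_j|u_j\cdot h|>\sqrt{2\log d}$ has size tending to $0$. Its power tends to $1$ if $\mu^2\ge(2+\varepsilon)\rho^{-2}\log d$ for a fixed $\varepsilon>0$.*
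2. *If $\mu^2=o(\sqrt d)$, power minus size tends to $0$ for every test that rejects when $h^\top Hh>t$, where $H$ and $t$ are functions of $(X,S,W)$.*

Part 2 covers the unnormalized RSA statistic for the hypothesis matrix $hh^\top$, after any centering, ranking, or whitening of $S$.

## 3 Discussion

The transitions have a common cause. The mean similarity fixes the total squared mean of the fitted columns. A wide kernel forces large means, so the columns are rectified below their center, and light lower tails are favored. Averaging two-sided sparse features produces such tails. A narrow kernel forces rectification above the center, where heavy upper tails are favored. One-sided features have both advantages.

Brito and Gerstner (2016) described a related role for the threshold of a rectifier in Hebbian learning. In SRF, neither the rectifier nor its threshold is specified in advance. Both are determined by the factorization.

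The results suggest reporting dimensions across bandwidths, and they show that sparse loadings alone are no evidence of recovery. They do not establish that any published dimension is mixed, since empirical features can be skewed, dependent, and unequal in variance. We have not treated unequal variances, $\gamma>1$, or the objective with missing entries. The theorems also make no claim about convergence of a solver. The optimization problem is NP-hard in the worst case, even at rank two (Vandaele, 2026).

## 4 Methods

This section states the six lemmas behind the results. They are proved in Appendix A, and the results are deduced in Appendix B.

### 4.1 Normalization and linearization

We treat vectors in $\mathbb R^n$ as random variables on a uniformly chosen stimulus, so $\langle f,g\rangle=n^{-1}\sum_if_ig_i$. For $n\times n$ matrices, $\langle H,H'\rangle=n^{-2}\sum_{ij}H_{ij}H'_{ij}$. Both norms are written $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. With $f\otimes f=ff^\top$, we have $\langle f\otimes f,g\otimes g\rangle=\langle f,g\rangle^2$.

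Unit vectors *converge to a mixture* $y$ if their entries, sorted by absolute value, converge to $q_1,q_2,\dots$. Every sequence has a convergent subsequence. By Lindeberg's theorem, $q\cdot x_1$ then converges in distribution to $y$, and its second moment remains $1$.

**Lemma 1 (Uniform laws).** *We have $\|X^\top X/n-I\|_{\rm op}\to0$ and $|X^\top\mathbf 1/n|\to0$. For each $s$,*
$$\sup_{|q|=1}\left|\|(Xq-s)_+\|^2-\Psi_{q\cdot x_1}(s)\right|\to0 .$$

**Lemma 2 (Linearization).** *There are a scalar $c_n\to F(1)$ and a vector $D_i=D(x_i)\in[\frac12,\frac32]$, with $\mathbb E(D_i-1)^2=O(1/d)$, such that*
$$A=r\,D\otimes D+\beta\sum_aX_a\otimes X_a$$
*satisfies $|\langle rS/c_n-A,H\rangle|\le o(\sqrt r)\|H\|$, uniformly over $H$ of rank at most $r+d+1$.*

Our probabilistic estimates hold with deterministic rates on events whose probability tends to one. We argue along an arbitrary sequence of datasets from these events, so constants obtained by compactness are non-random.

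Put $v_j=\sqrt{r/c_n}\,W_j$ and
$$L=\Big\|A-\sum_jv_j\otimes v_j\Big\|^2 .$$
By Lemma 2, the rescaled SRF objective is $L+o(\sqrt r)\sqrt L$ plus a constant. Taking every $v_j=D$ gives $L=O(r)$. Hence every fit satisfies $L\le\min L+o(r)=O(r)$.

### 4.2 Evaluating the contrast

**Lemma 3.** *Let $y$ and $z$ have mean zero and variance one, and let $\nu>-1$.*

1. *On $(-\infty,\operatorname{ess\,sup}y)$, the function $b_y$ increases strictly and continuously from $0$ to $\infty$.*
2. *The equation $s=\nu M_y(s)$ has a unique root $t_y$, which has the sign of $\nu$. We have $J_\nu(y)=\Lambda_y(t_y)$, and the maximizers are the positive multiples of $(y-t_y)_+$.*
3. *Suppose $\Psi_y(s)\le\Psi_z(s)$ for all $s$ with the sign of $\nu$, strictly at $t_z$. Then $J_\nu(y)<J_\nu(z)$.*

### 4.3 Separating the objective over columns

Let $P$ be the projection onto the span of the centered features. For a column $v\ge0$, let $m$ be its mean and put $\ell=\|Pv\|$. Given $J>0$ and $\nu\ge-1$, set $V=\beta J$ and define the *defect*
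$$\begin{aligned}\delta(v)&=(\operatorname{Var}v-V)^2+2\beta\left(J\|v\|_\nu^2-\ell^2\right)\\&=(\operatorname{Var}v)^2-2\beta\ell^2+V^2+2(1+\nu)Vm^2 .\end{aligned}\tag{1}$$
Since $\ell^2\le\operatorname{Var}v$,
$$\delta(v)\ge(\operatorname{Var}v-\beta)^2-\beta^2+2(1+\nu)Vm^2 .\tag{2}$$
Define also
$$L_*=\beta^2d-r\left(V^2+2(1+\nu)V\right),\qquad \Omega=\sum_{j\ne k}\operatorname{Cov}(v_j,v_k)^2 .$$

**Lemma 4 (Lower bound).** *If $L=O(r)$, then $\sum_jm_j^2=r+o(r)$ and*
$$L\ge L_*+\sum_j\delta(v_j)+\Omega-o(r).$$

**Lemma 5 (Limits of columns).** *Let $\nu>-1$, and consider a sequence of non-negative columns with $\limsup\delta\le0$. Along a subsequence, their directions $q$ converge to a mixture $y$ with $J_\nu(y)\ge J$. If $J_\nu(y)=J$, then along this subsequence*
$$\delta\to0,\qquad \|v-c(Xq-t_y)_+\|\to0,$$
*where $c>0$ is determined by $\operatorname{Var}(c(y-t_y)_+)=V$.*

### 4.4 Constructing factorizations

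A *type* is a mixture $y$ together with a square-integrable variable $g(y)\ge0$. Its mean and defect are defined as in (1), with $\ell=\mathbb E\,yg(y)$.

**Lemma 6 (Upper bound).** *Take finitely many types with proportions $p_t$ such that $\sum_tp_tm_t^2=1$. Assume either that each $y_t$ combines finitely many features, $k_t$ in number, with $\gamma\sum_tp_tk_t\le1$, or that $\chi$ is symmetric and each $y_t$ is $\chi$ or $G$. Then*
$$\min L\le L_*+r\sum_tp_t\delta_t+o(r).$$

Lemmas 4 and 6 show that every fit satisfies
$$\sum_j\delta(v_j)+\Omega\le r\sum_tp_t\delta_t+o(r).\tag{3}$$

## Appendix A: Reduction to single columns

### A.1 Proof of Lemma 1

For a matrix $Y$ with independent centered entries, Latała (2005) proved
$$\mathbb E\|Y\|_{\rm op}\le C\Big[\max_i\Big(\sum_a\mathbb EY_{ia}^2\Big)^{1/2}+\max_a\Big(\sum_i\mathbb EY_{ia}^2\Big)^{1/2}+\Big(\sum_{i,a}\mathbb EY_{ia}^4\Big)^{1/4}\Big].$$
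Split $\chi=\chi'+\chi''$ into centered parts, with $\chi'$ bounded and $\mathbb E\chi''^2\le\eta^2$. Then $\mathbb E\|X''\|_{\rm op}\le(C\eta+o(1))\sqrt n$ and $\mathbb E\|X'\|_{\rm op}\le C'\sqrt n$.

Let $g(t)$ be $t$ or $(t-s)_+$. The variables $q\cdot x_i'$ are uniformly sub-Gaussian. Bernstein's inequality therefore controls $\|g(X'q)\|^2$ to any fixed accuracy, with failure probability $e^{-cn}$. Since $n/d\to\infty$, this holds simultaneously on an $\eta$-net of the sphere of size $(3/\eta)^d$.

As $g$ is 1-Lipschitz, the two operator norm bounds control the errors from the net and from $X''$. Let $\eta\to0$. Finally, $\mathbb E|X^\top\mathbf 1/n|^2=d/n$. ∎

The functions $\Psi$ and $M$ are convex, with $\Psi'=-2M$ and $M'(s)=-\mathbb P(y>s)$. Convergence of $\Psi$ at rational points thus implies weak convergence. Consequently, if $q$ converges to a mixture $y$, the empirical law of $Xq$ converges to that of $y$, together with its second moment. This holds even when $q$ depends on the data.

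### A.2 Proof of Lemma 2

Put $\kappa=-F'(1)/F(1)$, $z_i=(|x_i|^2-d)/(2d)$, and
$$t_{ij}=\frac{|x_i-x_j|^2}{2d}-1=z_i+z_j-\frac{x_i\cdot x_j}d .$$
The variables $\sqrt d\,z_i$ and, for $i\ne j$, $\sqrt d\,t_{ij}$ are normalized sums of centered i.i.d. variables with finite variance. Their squares are therefore uniformly integrable. In particular, $\mathrm{med}^2/(2d)=1+t_0$ with $t_0=O_P(d^{-1/2})$.

Expand
$$F\Big(\frac{1+t}{1+t_0}\Big)=F(1)(1+\kappa t_0-\kappa t)+R .$$
The remainder is $o(|t|+|t_0|)$ near zero, and it is at most $C(|t|+|t_0|)$ whenever $|t_0|\le\frac12$. By uniform integrability, its root mean square off the diagonal is $o(d^{-1/2})$. The diagonal contributes $O(n^{-1/2})=o(d^{-1/2})$.

Let $D_i$ be $1-\kappa z_i$ clipped to $[\frac12,\frac32]$, and let $c_n=F(1)(1+\kappa t_0)$. Clipping costs $o(d^{-1/2})$ by uniform integrability. The products $z_iz_j$ and $t_0t_{ij}$ have root mean square $O_P(1/d)$. Hence
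$$\|(S-N)/c_n-D\otimes D-\kappa XX^\top/d\|=o(d^{-1/2}).$$
Since $r\kappa/d\to\beta$ and $\|XX^\top\|=O(\sqrt d)$, we get $\|r(S-N)/c_n-A\|=o(\sqrt r)$. For the noise,
$$|\langle rN,H\rangle|\le\frac rn\|N\|_{\rm op}\sqrt{\operatorname{rank}H}\,\|H\|=o(\sqrt r)\|H\|.\qquad∎$$

### A.3 Proof of Lemma 3

1. Almost everywhere,
$$(\Psi/M^2)'=\frac{2\left(\Psi\,\mathbb P(y>s)-M^2\right)}{M^3}\ge0,\qquad \Lambda'=-\mathbb E[y\mathbf 1_{y>s}]\le0 .$$
The first inequality is Cauchy–Schwarz and is strict if $\mathbb P(y>s)=1$. Otherwise the second is strict. As $s\to-\infty$, we have $\Lambda\to1$ and $\Psi/M^2-1\le M^{-2}\to0$. At the upper endpoint, $\Lambda\to0$.

2. The function $M$ is non-increasing and 1-Lipschitz, so $s-\nu M(s)$ increases strictly onto $\mathbb R$. Its value at zero is $-\nu M(0)$, which gives the sign of the root. Let $g=(y-t_y)_+$, which is non-zero. The form $\|\cdot\|_\nu$ is a Hilbert norm, and $\nu\mathbb Eg=t_y$. Thus, for $v\ge0$,
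$$\mathbb E\,yv\le\mathbb E(g+t_y)v=\langle g,v\rangle_\nu\le\|g\|_\nu\|v\|_\nu .$$
Moreover, $\|g\|_\nu^2=\Psi+t_yM=\Lambda=\mathbb E\,yg$. Equality therefore holds exactly at the non-negative multiples of $g$.

3. For $\nu=0$, we have $J_0(y)=\Psi_y(0)$. Otherwise let $k_y(s)=\Psi_y(s)+s^2/\nu$. Then $k_y(t_y)=J_\nu(y)$ and $k_y'(s)=\frac2\nu(s-\nu M_y(s))$.

   If $\nu>0$, the point $t_y$ minimizes $k_y$, so $k_y(t_y)\le k_y(t_z)<k_z(t_z)$.

   If $\nu<0$, the point $t_z$ uniquely maximizes $k_z$, so $k_y(t_y)\le k_z(t_y)\le k_z(t_z)$. The first inequality is strict if $t_y=t_z$, and the second is strict otherwise. ∎

### A.4 Proof of Lemma 4

The mean entry of $A-\sum_jv_j\otimes v_j$ is $r+o(r)-\sum_jm_j^2$. Its absolute value is at most $\sqrt L$, which proves the first claim.

Identify a matrix $H$ with the operator $H/n$, so that $\|H\|$ is its Hilbert–Schmidt norm. Centering rows and columns cannot increase this norm. After centering, $rD\otimes D$ has norm $r\operatorname{Var}D=O_P(1)$. By Lemma 1, the centered $\sum_aX_a\otimes X_a$ is within $o(\sqrt d)$ of $P$. With $\tilde v_j=v_j-m_j$, it follows that
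$$L+o(r)\ge\Big\|\beta P-\sum_j\tilde v_j\otimes\tilde v_j\Big\|^2=\beta^2d+\sum_j\left[(\operatorname{Var}v_j)^2-2\beta\ell_j^2\right]+\Omega .$$
Now substitute (1) and the first claim. ∎

### A.5 Proof of Lemma 5

By (2), the columns have bounded norm. Lemma 1 gives $\ell=\langle Xq,v\rangle+o(1)$. Pass to a subsequence on which $q$ converges to a mixture $y$, the joint empirical law of $(Xq,v)$ converges weakly to that of some $(y,w)$, and $\operatorname{Var}v\to V_\infty$.

The squares of $Xq$ are uniformly integrable and $v$ is bounded in $L^2$. Hence $m\to\mathbb Ew$ and $\ell\to\mathbb E\,yw\ge0$. By lower semicontinuity, $e=V_\infty-\operatorname{Var}w\ge0$. Taking limits in (1),
$$0\ge\lim\delta=(V_\infty-V)^2+2\beta Je+2\beta\left(J\|w\|_\nu^2-(\mathbb E\,yw)^2\right).$$
The right side would be positive if $w=0$. Thus $w\ne0$, and $J_\nu(y)\ge J$.

If $J_\nu(y)=J$, all three terms are non-negative and must vanish. Lemma 3 gives $w=c(y-t_y)_+$, with variance $V$. Since $e=0$, the joint second moments converge, which gives the asserted convergence in norm. ∎

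### A.6 Proof of Lemma 6

By approximation in $L^2$, we may assume that each $g_t\ge0$ is smooth and bounded, with bounded derivatives. This changes the claimed bound by an arbitrarily small multiple of $r$.

**Nearly uncorrelated columns.** We define functions $f_1,\dots,f_r$ of a feature vector $x$, using type $t$ in proportion $p_t$. For a finite mixture, apply $g_t$ to a copy of $y_t$ built from features used by no other column.

For a Gaussian type, fix a large power of two $k$. Multiply a block of $k$ unused features by an orthogonal Hadamard matrix, and apply $g_t$ to each of the $k$ outputs. Here $\chi$ is symmetric, so its first three moments are Gaussian. Replace the features by Gaussians one at a time. A fourth-order Taylor bound shows that each replacement changes $\mathbb Ef_j$ and $\mathbb Ef_jf_{j'}$ by $O(k^{-2})$. Gaussian inputs give independent outputs, so distinct columns in a block have covariance $O(1/k)$.

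Rounding leaves $o(r)$ columns, which we set equal to $1$. Rescale all columns by a common factor, close to one, so that $m=\mathbb Ef$ has $|m|^2=r$. Write $\tilde f=f-m$ and $\Sigma=\mathbb E\tilde f\tilde f^\top$.

The matrix $\Sigma$ has bounded operator norm, and its squared off-diagonal entries sum to $O(r/k)$. Also, $|\mathbb E\,x\tilde f_j|\ge|\mathbb E(q\cdot x)f_j|$ for the direction $q$ that defines $f_j$. By (1), and the central limit theorem for Gaussian types,
$$\beta^2d-2\beta\|\mathbb E\,x\tilde f^\top\|_F^2+\|\Sigma\|_F^2\le L_*+r\sum_tp_t\delta_t+\varepsilon r,\tag{4}$$
where $\varepsilon$ can be made arbitrarily small.

**Matching the baseline.** Put $\bar f=m\cdot f/r$. Define a non-negative row of the factor by
$$v(x)=\begin{cases}D(x)f(x)/\bar f(x),&\bar f(x)\ge\frac12,\\ D(x)\,m,&\text{otherwise.}\end{cases}$$
Then $\phi=v-Dm$ is orthogonal to $m$, so
$$v(x)\cdot v(x')=rD(x)D(x')+\phi(x)\cdot\phi(x').$$
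The first term cancels the baseline in $A$ exactly.

We have $\phi=\omega\Pi\tilde f$, where $\Pi$ projects orthogonally to $m$ and $\omega=(D/\bar f)\mathbf 1_{\bar f\ge1/2}\in[0,3]$. Since $\mathbb E\bar f=1$ and $\operatorname{Var}\bar f=O(1/r)$, we have $\omega\to1$. Together with $|\tilde f|^2=O(r)$ and $\mathbb E|\tilde f-\Pi\tilde f|^2\le\|\Sigma\|_{\rm op}$, this gives
$$\mathbb E|\phi-\tilde f|^2=o(r),\qquad \|\mathbb E\phi\phi^\top\|_{\rm op}\le9\|\Sigma\|_{\rm op}.$$
Therefore $\mathbb E\phi\phi^\top-\Sigma$ and $\mathbb E\,x(\phi-\tilde f)^\top$ both have Frobenius norm $o(\sqrt r)$.

Let $\Phi$ have rows $\phi(x_i)$. The loss of this factorization is
$$L=\beta^2\|X^\top X/n\|_F^2-2\beta\|X^\top\Phi/n\|_F^2+\|\Phi^\top\Phi/n\|_F^2 .$$
The rows are independent and the entries of $\Phi$ are bounded. Each of the three sample matrices thus differs from its expectation by $O_P(d/\sqrt n)=o(\sqrt r)$ in Frobenius norm. Apply (4) and let $\varepsilon\to0$. ∎

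## Appendix B: Recovery, mixing, and power

We repeatedly use the following consequence of (3). Suppose $\nu>-1$, every mixture has $J_\nu(y)\le J$, and Lemma 6 applies to types with zero defect. Lemma 5 gives $\min_j\delta(v_j)\ge-o(1)$. Hence
$$\sum_j|\delta(v_j)|+\Omega=o(r).\tag{5}$$
All but $o(r)$ columns then have defect uniformly $o(1)$. We call them *regular*. Lemma 5 describes all their subsequential limits.

### B.1 Proof of Theorem 1

If $a_*=\operatorname{ess\,inf}\chi$ is finite, then $b_\chi(a_*)=\beta_0$. Thus $\beta>\beta_0$ implies $\tau>a_*$. Since $M_\chi(\tau)+\tau=\mathbb E(\tau-\chi)_+>0$, we have $\nu>-1$.

Take $J=J_\nu(\chi)=\Lambda_\chi(\tau)$. The type $g=(\chi-\tau)_+/M_\chi(\tau)$ has mean one. Its variance is $\beta J$ because $b_\chi(\tau)=\beta$. Its defect is therefore zero.

**Part 1.** Equation (5) applies, and every limit of regular columns is pure. Lemma 5 shows that each regular column is within $o(1)$ of $(\pm X_a-\tau)_+/M_\chi(\tau)$ for some $a$, and that $\bar s\to1$.

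Two such columns with the same $a$ have covariance bounded away from zero. With equal signs the limit is $V$. With opposite signs it is negative, because the two functions of $\chi$ are non-constant and monotone in opposite directions. Since $\Omega=o(r)$, deleting $o(r)$ columns leaves distinct features.

**Part 2.** Scale a maximizer for $J_\nu(y)$ to have variance $V$. The resulting type has defect $\delta_y<0$. If $\gamma<1$, approximate $y$ by a finite mixture while keeping the defect negative.

Use this type in a small proportion $p$, and use $tg$ in proportion $1-p$. The constraint on the means determines $t=1+O(p)$, and
$$\delta(tg)=(t^2-1)^2V^2=O(p^2).$$
For small $p$, Lemma 6 applies and the average defect is negative. By (3), every fit has $\sum_j\delta(v_j)\le-cr$ for some $c>0$.

By Lemma 5, there is $\eta>0$ such that, eventually, every column with $s_j\ge1-\eta$ has defect at least $-c/2$. Otherwise a sequence with a pure limit would have defect at most $-c/2$. By (2), every remaining column has defect at least $-\beta^2$. At least $cr/(2\beta^2)$ columns therefore have $s_j<1-\eta$. ∎

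### B.2 Proof of Theorem 2

We condition on the scales, as in Eskenazis et al. (2018). Every mixture is distributed as $\sqrt T\,G$, where $T=q_0^2+\sum_aq_a^2\sigma_a^2$. For strictly convex $\psi$ of at most linear growth, Jensen's inequality gives
$$\psi(1)\le\mathbb E\psi(T)\le\mathbb E\psi(\sigma^2).\tag{6}$$
Equality holds on the left only if $q_0^2=1$, and on the right only if the mixture is pure.

The derivative of $T\mapsto\mathbb E(\sqrt T\,G-s)_+^2$ is $\mathbb P(G>s/\sqrt T)$. This function of $T$ is therefore strictly convex for $s>0$ and strictly concave for $s<0$. By (6),
$$\Psi_y(s)<\Psi_\chi(s)\quad(s>0,\ y\text{ not pure}),\qquad \Psi_y(s)<\Psi_G(s)\quad(s<0,\ q_0^2<1).\tag{7}$$
By symmetry, $\Psi_y(0)=\Lambda_y(0)=\frac12$, so $b_y(0)=4/(\mathbb E|y|)^2-2$. Applying (6) to $\psi(T)=-\sqrt T$ gives
$$\beta_{\rm mix}=b_G(0)\le b_y(0)\le b_\chi(0)=\beta_{\rm rec},\tag{8}$$
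with the same equality cases. In particular, $\beta_{\rm mix}<\beta_{\rm rec}$.

**The range $\beta>\beta_{\rm rec}$.** Here $\tau>0$ and $\nu>0$. Equation (7) and Lemma 3 verify the condition in part 1 of Theorem 1.

**The range $\beta<\beta_{\rm mix}$.** Here $\tau_G<0$. Take $\nu=\tau_G/M_G(\tau_G)\in(-1,0)$ and $J=J_\nu(G)$. By (7) and Lemma 3, every other mixture has smaller contrast. The type $(G-\tau_G)_+/M_G(\tau_G)$ has mean one and zero defect, so (5) applies. Every limit of regular columns has $q_0^2=1$. Hence $\bar s\to0$, and Lemma 5 gives the law of the loadings.

**The range $\beta_{\rm mix}\le\beta\le\beta_{\rm rec}$.** Take $\nu=0$ and $J=\frac12$. All mixtures have contrast $J$. The type $cy_+$ with variance $\beta/2$ has zero defect, and its squared mean is
$$m^2=\frac{\beta M_y(0)^2}{1-2M_y(0)^2}=\frac\beta{b_y(0)} .$$
We can choose proportions of the types $y=\chi$ and $y=G$ for which the average of $m^2$ is one. Thus (5) applies, and regular columns satisfy $m_j^2=\beta/B(q_j)+o(1)$.

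By (2) and (5), the other columns contribute $o(r)$ to $\sum_jm_j^2$. Lemma 4 now gives
$$\frac1r\sum_j\frac1{B(q_j)}\to\frac1\beta .$$
Both $b_y(0)$ and $|q_1|$ are continuous on the compact space of mixtures. At $\beta=\beta_{\rm mix}$, the equality case of (8) forces $\bar s\to0$. At $\beta=\beta_{\rm rec}$, it forces $\bar s\to1$. The shapes of the columns, and distinctness in the latter case, follow as before.

For interior $\beta$, a subsequence with $\bar s\to0$ or $\bar s\to1$ would make the displayed average tend to $1/\beta_{\rm mix}$ or $1/\beta_{\rm rec}$. Both are impossible. ∎

### B.3 Proof of Theorem 3

**One-sided features with $\beta>\beta_0$.** We use the interpolation method of Houdré et al. (1998). Let $\xi>0$ have the probability law obtained by weighting the Lévy measure of $\chi$ by the square of the jump. Given a mixture $y$, let $U$ equal $q_a$ with probability $q_a^2$ for $a\ge1$, and $0$ with probability $q_0^2$.

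Embed $\chi$ and $y$ at time one in centered Lévy processes $\chi(t)$ and $y(t)$. Take both processes, $\xi$, and $U$ independent. By Taylor's formula, their generators send $\varphi$ to
$$\int_0^1(1-u)\,\mathbb E\varphi''(\cdot+u\xi)\,du\qquad\text{and}\qquad\int_0^1(1-u)\,\mathbb E\varphi''(\cdot+uU\xi)\,du .$$
Put $Z_t=\chi(t)+y(1-t)$. For smooth $\varphi$ with bounded derivatives of order two and higher, differentiating $\mathbb E\varphi(Z_t)$ gives
$$\mathbb E\varphi(\chi)-\mathbb E\varphi(y)=\int_0^1\!\!\int_0^1(1-u)\,\mathbb E\left[\varphi''(Z_t+u\xi)-\varphi''(Z_t+uU\xi)\right]du\,dt .$$
Apply this to mollifications of $(\cdot-s)_+^2$. Their second derivatives are non-decreasing and $U\le1$, so Fatou's lemma yields
$$\Psi_\chi(s)-\Psi_y(s)\ge2\int_0^1\!\!\int_0^1(1-u)\,\mathbb P\left(Z_t+uU\xi<s<Z_t+u\xi\right)du\,dt\ge0 .$$

Suppose $y$ is not pure and $s>a_*$. Then $\mathbb P(U<1)>0$. The essential infimum of $\chi(t)$ is $ta_*$, and $y(1-t)$ is centered. Hence $\mathbb P(Z_t<s)>0$ for all $t$ near one.

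Since $\xi$ is unbounded, the event $\{s-\xi<Z_t<s,\ U<1\}$ has positive probability. On it, the inequalities in the integrand hold for all $u$ slightly above $(s-Z_t)/\xi$. Thus $\Psi_y(s)<\Psi_\chi(s)$. Lemma 3 and Theorem 1 give recovery.

**One-sided features with $\beta\le\beta_0$ and $\gamma=1$.** Take $\nu=-1$ and $J=1$. Then
$$\delta(v)=(\operatorname{Var}v-\beta)^2+2\beta(\operatorname{Var}v-\ell^2)\ge0 .$$
The type $1+\sqrt\beta\,\chi$ is non-negative, has mean one, and has zero defect. By (3), after deleting $o(r)$ columns we have, uniformly,
$$\|v_j-m_j-\sqrt\beta\,Xq_j\|=o(1),\qquad q_j\cdot q_k=o(1)\quad(j\ne k).$$
Fix $K$, and delete also the at most $r/K^2+o(r)$ columns with $m_j>K$.

Every limiting mixture of the remaining columns is bounded below by $-K/\sqrt\beta$. Since $\chi$ is unbounded above, such a mixture has no Gaussian part and no negative coefficient. The sorted directions therefore converge in $\ell^2$ along subsequences. By compactness, their negative parts tend uniformly to zero. Also, for each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, eventually, each set $I_j=\{a:q_{ja}\ge\eta\}$ carries squared mass at least $1-\varepsilon$.

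The sets $I_j$ are disjoint, because a common element would give $q_j\cdot q_k\ge\eta^2-o(1)$. They are non-empty subsets of a set of size $d=r+o(r)$. All but $r/K^2+o(r)$ of them are therefore singletons. Letting $K\to\infty$ and $\varepsilon\to0$ proves recovery, since here $\tau\le a_*$ and $(X_a-\tau)_+=X_a-\tau$.

**Binary features.** For $-1<s<1$, we have $b_\chi(s)=2/(1-s)$. Thus $\beta_0=1$, and for $\beta>1$ the sign of $\nu$ is that of $\beta-2$. Lemma 3 gives $J_\nu(\chi)=1/(2+\nu)$.

Let $1<\beta<2$. For $s<0$, symmetry gives
$$\Psi_y(s)=1+s^2-\tfrac12\,\mathbb E(|y|-|s|)_+^2 .$$
The function $t\mapsto(\sqrt t-|s|)_+^2$ is convex, and it is strictly convex near $t=1$ if $0<|s|<1$. Jensen's inequality gives $\Psi_y(s)\le\Psi_\chi(s)$, strictly at $s=\tau$ unless $|y|=1$ almost surely. Since $\mathbb Ey^4=3-2\sum_{a\ge1}q_a^4$, this exception occurs only for pure mixtures. Lemma 3 and part 1 of Theorem 1 give recovery.

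If $\beta>2$, the choice $v=G_+$ gives
$$J_\nu(G)\ge\frac1{2+2\nu/\pi}>\frac1{2+\nu},$$
and part 2 of Theorem 1 applies. ∎

### B.4 Proof of Corollary 4

Under the null, a union bound gives size at most $2r\,\mathbb P(G>\sqrt{2\log d})\to0$. Recovery with $\gamma=1$ provides, for all but $o(d)$ features $a$, a column with $|u_j\cdot X_a|/\sqrt n=\rho+o(1)$. For that column, $|u_j\cdot h|\ge|\mu|(\rho-o(1))-O_P(1)$. This proves part 1.

For part 2, we may take $H$ symmetric with $\|H\|_F=1$, since the zero matrix is trivial. Put $e_a=X_a/\sqrt n$. Lemma 1 gives $|e_a|\to1$ and
$$\frac1d\sum_a|He_a|^2\le\frac{1+o(1)}d .$$
Hence
$$h^\top Hh-Z^\top HZ=O_P\left(\frac{|\mu|+\mu^2}{\sqrt d}\right)\to0 .$$
Carbery and Wright (2001) proved that every non-zero polynomial $p$ of degree at most two satisfies
$$\mathbb P\left(|p(Z)|\le\varepsilon\,(\mathbb Ep(Z)^2)^{1/2}\right)\le C\sqrt\varepsilon .$$
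Apply this conditionally to $p(Z)=Z^\top HZ-t$, whose variance is $2$. The probability that the signal changes the decision tends to zero. ∎
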